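# Tight Recourse Bounds for Always-Competitive Explainable $k$-medians under $\ell_p$ Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

Makarychev, Papanikolaou, and Shan (2025) gave a dynamic algorithm for explainable $k$-medians under the $\ell_p$ norm with polylogarithmic competitive ratio and recourse. Their cost bound holds in expectation. We determine the recourse needed for a cost bound that holds at all times.

We prove that keeping a threshold tree $\alpha$-competitive after every update requires amortized recourse $\tilde\Omega(k/\alpha^{\min(p,2)})$. For polylogarithmic $\alpha$, this is nearly the cost of rebuilding the tree after each update. The bound holds even if the updates are known in advance, only one data point moves, the optimal centers never change, and every data set has a threshold tree of optimal cost. It also implies that a polylogarithmic bound on any fixed moment of the ratio beyond the first requires nearly linear recourse.

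We match the lower bound with a randomized online algorithm whose recourse is $\tilde O(1+k/\alpha^{\min(p,2)})$, for every fixed finite $p$ and every $\alpha$ above a polylogarithmic threshold. Deterministic online algorithms need recourse $\Omega(k)$ for every ratio.

## 1 Introduction

An explanation of a model is useful only while it stays accurate, and people can follow it only if it does not keep changing. When the data evolves, these two requirements compete. This paper measures the conflict for explainable clustering.

The model is due to Dasgupta, Frost, Moshkovitz, and Rashtchian (2020). A *threshold tree* is a binary tree with at most $k$ leaves. Each internal node is labeled by a cut $(i,\theta)$, which sends a point $x\in\mathbb R^d$ left if $x_i<\theta$ and right otherwise. Each leaf is labeled by a center, and $\mathcal T(x)$ is the label of the leaf that $x$ reaches. For a finite multiset $X$ and a set of centers $C$, let
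$$\mathrm{cost}_p(X,\mathcal T)=\sum_{x\in X}\|x-\mathcal T(x)\|_p,\qquad \mathrm{cost}_p(X,C)=\sum_{x\in X}\min_{c\in C}\|x-c\|_p .$$
Let $\mathrm{OPT}_{k,p}(X)$ be the minimum of $\mathrm{cost}_p(X,C)$ over sets of $k$ centers. The tree is *$\alpha$-competitive* for $X$ if its cost is at most $\alpha\,\mathrm{OPT}_{k,p}(X)$.

For the $\ell_1$ norm, Dasgupta et al. (2020) placed the best achievable ratio between $\Omega(\log k)$ and $O(k)$. Polylogarithmic upper bounds came from Makarychev and Shan (2021), Gamlath, Jia, Polak, and Svensson (2021), and Esfandiari, Mirrokni, and Narayanan (2022). The first of these papers also treats $\ell_2$. Gupta, Pittu, Svensson, and Yuan (2023) and Makarychev and Shan (2023) then reached $O(\log k)$ for $\ell_1$. For every finite $p$, Makarychev, Papanikolaou, and Shan (2025) obtained the ratio $O(p(\log k)^{1+1/p-1/p^2}\log\log k)$.

The last paper also introduced the dynamic problem. Its algorithm keeps the same expected ratio and changes $O(\log k)$ tree nodes, amortized, per insertion or deletion of a reference center. Combined with the dynamic $k$-medians algorithm of Bhattacharya, Costa, and Farokhnejad (2025), it has polylogarithmic recourse under insertions and deletions of data points.

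A bound in expectation allows the tree to be very poor at some times. Unconstrained clustering does not need this concession. Bhattacharya et al. (2025) achieve a constant approximation with high probability, and Fan (2026) achieves one at all times, with high probability, against an adaptive adversary. Both have polylogarithmic recourse. We ask whether the guarantee for threshold trees can be strengthened in the same way.

We use a permissive notion of recourse. A node stores its label and pointers to its children. The *recourse* of an update is the number of nodes that are added to the tree, removed from it, or rewritten. Moving a whole subtree therefore costs $O(1)$. The bounds of Makarychev et al. (2025) hold in this measure, since each of their operations rewrites at most one pointer besides the nodes it adds or removes.

Our first result answers the question negatively. Throughout, $q=\min(p,2)$. Staying $\alpha$-competitive at all times requires amortized recourse
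$$\Omega\Big(\frac{k}{\alpha^{q}\log^5k}\Big).$$
Recourse $\tilde\Omega(k/\alpha^2)$ is necessary even if the tree may fail at each time with probability of order $1/(\alpha\log^2k)$. By Markov's inequality, the algorithm of Makarychev et al. (2025) fails with probability $\tilde O(1/\alpha)$. Thus, for $\alpha\le k^{0.49}$, no algorithm with polylogarithmic recourse improves on this tail bound by more than logarithmic factors. We know of no earlier superconstant lower bound on the recourse of explainable clustering. Bressan, Damay, and Sozio (2023) study dynamic decision trees for a different, supervised objective.

Our second result shows that the trade-off is exact up to logarithmic factors. Replacing the tree of Makarychev et al. (2025) whenever it is too costly gives recourse $\tilde O(1+k/\alpha)$, which our lower bound shows to be nearly optimal for $p=1$. For $p>1$ one can do better, and we give an algorithm with recourse $\tilde O(1+k/\alpha^q)$. This algorithm reads the data, and we make no claim about its update time.

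The table summarizes the results for fixed finite $p$. The aspect ratio $\Delta$ is at least a fixed polynomial in $k$, the ratio $\alpha$ is at least a large constant times $\log^2(k\Delta)$, and tildes hide powers of $\log(k\Delta)$.

| Guarantee | Algorithm | Amortized recourse |
|---|---|---|
| ratio $\alpha$ in expectation | randomized online | $\tilde O(1)$ (Makarychev et al., 2025) |
| ratio $\alpha$ at all times | randomized online, or offline | $\tilde\Theta(1+k/\alpha^{q})$ (Theorem 2.1, Corollary 3.2) |
| ratio $\alpha$ at all times | deterministic online, or against an adaptive adversary | $\Theta(k)$ (Theorem 2.3) |

### 1.1 Techniques

Our hard instances consist of $k$ heavily populated locations and one moving point. The moving point forbids the cuts that would separate it from its center. Forbidding a cut does not by itself force high recourse, because the algorithm may respond by rearranging a few large subtrees. We need to force changes inside many disjoint subtrees.

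For this purpose we use many small groups of centers, each with a private coordinate. The cut on that coordinate detaches the members of the group that survived the earlier cuts. The detached subtree thus records information about those cuts. One position of the moving point prevents the tree from detaching any group before it has cut a shared coordinate. We design the groups so that the record then identifies another position of the moving point with which it is incompatible. As the point visits all of its positions, most records must change.

We give two designs. The first uses $\tilde O(\alpha)$ positions and groups of size $\tilde O(\alpha)$, which record a threshold to relative precision about $1/\alpha$. The second uses $\tilde O(\alpha^p)$ positions and groups of polylogarithmic size, which record the name of a coordinate. The first design borrows from the static lower bound of Makarychev and Shan (2021) the idea that every cut should pass near some center. The second uses isolation by subsampling (Valiant and Vazirani, 1986) and bitwise group tests, as in Cormode and Muthukrishnan (2005).

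Our algorithm draws cuts around an anchor $m$ with density proportional to $|\theta-m_i|^{p-1}$. This distribution, and the use of a fixed Poisson process of cuts across updates, come from Makarychev et al. (2025). We add two rules. A cut that harms too many data points is shifted to a nearby threshold, and we pay for the centers that it passes. A cut with many centers just beyond it is switched off, which makes shifts cheap. Explainable $k$-means algorithms also favor thresholds far from centers (Makarychev and Shan, 2021; Gamlath et al., 2021; Esfandiari et al., 2022). Here the rule must in addition react very little to the arrival of a center, since otherwise changes would multiply down the tree.

## 2 Lower bounds

This section proves three lower bounds. We assume $\alpha\ge1$ and $k\ge2$. All hidden constants are absolute, and $\beta$ is a sufficiently large absolute constant.

**Theorem 2.1.** *Let $p\in[1,\infty]$ and $k\ge\beta\alpha^q\log^5k$. There are a data set $X_0$ and points $x_1,\dots,x_\nu$ with the following property. Starting from $X_0$, let a period consist of the $2\nu$ updates "insert $x_1$, delete $x_1$, …, insert $x_\nu$, delete $x_\nu$". Every sequence of threshold trees that is $\alpha$-competitive after each insertion has average recourse $\Omega(k/(\alpha^q\log^5k))$ over the period.*

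*The size, dimension, and aspect ratio of the instance are $k^{O(1)}$. One set of centers is optimal for all its data sets, and each data set has a threshold tree of optimal cost.*

Repeating the period makes the initial insertion of $X_0$ negligible, so the theorem bounds amortized recourse from an empty start. It also bounds the update time of any algorithm that stores its tree explicitly.

**Corollary 2.2.** *Let $p\in[1,\infty]$ and $k\ge\beta\alpha^2\log^5k$. Suppose that at each fixed time the tree of a randomized algorithm is $\alpha$-competitive with probability at least $1-1/(\beta\alpha\log^2k)$. Then on some fixed update sequence its expected amortized recourse is $\Omega(k/(\alpha^2\log^4k))$.*

*In particular, fix $\delta>0$. If the $(1+\delta)$-th moment of the competitive ratio is at most $\mathrm{polylog}(k)$ at every time, the expected amortized recourse is at least $k/\mathrm{polylog}(k)$.*

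**Theorem 2.3.** *For every finite $p$ and all $\alpha$ and $k$, in sufficiently high dimension, an adversary who sees the current tree can force amortized recourse $\Omega(k)$ on any algorithm that is always $\alpha$-competitive. In particular, this holds for deterministic online algorithms.*

### 2.1 Probes and locked indices

Let $C$ be a set of $k$ centers at mutual distances at least $1$, and let $X_0$ contain $N$ copies of each center. A tree is *proper* if exactly one center of $C$ reaches each leaf.

**Definition 2.4.** A *probe* is a pair $(x,z)$ with $z\in C$ and $\|x-z\|_p\ge1$ that satisfies the following condition: whenever a cut separates $z$ from both $x$ and a center $c\in C$, we have $\|x-c\|_p>2\alpha\|x-z\|_p$. The *length* of the probe is $\|x-z\|_p$. A tree *respects* the probe if $x$ and $z$ reach the same leaf.

**Lemma 2.5.** *Let $(x,z)$ be a probe of length $r$, let $N>2\alpha r$, and let $X=X_0\cup\{x\}$.*

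1. *We have $\mathrm{OPT}_{k,p}(X)=r$. This cost is attained by $C$ and by a threshold tree.*
2. *Every $\alpha$-competitive tree for $X$ is proper and respects the probe. The label of each of its leaves is at distance less than $1/2$ from the center that reaches that leaf.*

*Proof.* Consider a center $c\ne z$. If some cut separates $z$ from both $x$ and $c$, then $\|x-c\|_p>2r$. Otherwise, $z_j$ lies weakly between $x_j$ and $c_j$ in every coordinate with $x_j\ne z_j$. In both cases, $\|x-c\|_p\ge r$ and $c$ is outside the bounding box of $\{x,z\}$.

Any clustering merges two of the $k+1$ locations, so it costs at least $\min(r,N)=r$. To attain $r$ with a tree, repeatedly split the cell of $z$ by a cut that separates another center of that cell from the bounding box. Then split the other cells until each holds one center. This proves part 1.

In an $\alpha$-competitive tree, each center is within $\alpha r/N<1/2$ of the label of its leaf. So the $k$ centers reach distinct leaves, and the tree is proper. If $x$ shared a leaf with a center $c\ne z$, some cut would separate $z$ from both. Then $x$ would cost more than $2\alpha r-1/2>\alpha r$. ∎

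Both of our main instances have the following form. There are $d_0$ *base* coordinates and $h$ *private* coordinates. We identify $y\in\mathbb R^{d_0}$ with the point whose base part is $y$ and whose private coordinates are zero. For a parameter $U$, let $y^i$ be the same point with private coordinate $i$ raised to $U$. We choose a set of *guards* $G\subset\mathbb R^{d_0}$ and *patterns* $P_1,\dots,P_h\subset\mathbb R^{d_0}$, and set
$$C=G\cup\{v^i: i\in[h],\ v\in P_i\}.$$
We also list $\nu$ probes. The first is the *far probe* $(f^*,f)$, where $f$ is a guard and $f^*$ is $f$ with all private coordinates raised to $U$. The others are *base probes*, whose two points lie in $\mathbb R^{d_0}$.

Let $r_{\max}$ be the largest probe length, and take $N=\lceil3\alpha r_{\max}\rceil$. If $|C|<k$, we add one coordinate on which all the points above vanish, and place the missing centers on its axis at positions $N,2N,\dots$. They are too far away to affect Definition 2.4 and play no role below.

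Consider a proper tree and a guard $g\in G\cap P_i$. Let $w(g,i)$ be the node that separates $g$ from $g^i$. It cuts private coordinate $i$ at a threshold in $(0,U]$. Define
$$Q(g,i)=\{y\in\mathbb R^{d_0}: y\text{ reaches }w(g,i)\}.$$
This set is a *box*, that is, a product of intervals. The cell of $w(g,i)$ is a box containing $g$ and $g^i$, so $y^i$ reaches the node exactly when $y$ does. Therefore,
$$\text{the right subtree of }w(g,i)\text{ holds exactly the centers }v^i\text{ with }v\in P_i\cap Q(g,i).\tag{1}$$
The cut at $w(g,i)$ separates $f$ from $f^*$. Hence
$$f\notin Q(g,i)\quad\text{if the tree respects the far probe.}\tag{2}$$

**Definition 2.6.** An index $i\in[h]$ is *locked* in a proper tree if there are $g\in G\cap P_i$ and a listed base probe $(x,z)$ such that every box $Q'$ with $P_i\cap Q'=P_i\cap Q(g,i)$ contains $z$ and does not contain $x$.

**Lemma 2.7.** *Consider the period that inserts and deletes the first point of each listed probe, beginning with $f^*$. Suppose the tree after each insertion is $\alpha$-competitive. Then the total recourse is at least the number of locked indices in the tree $\mathcal T$ that follows the insertion of $f^*$.*

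*Proof.* For each locked $i$, take $g$ and $(x,z)$ from Definition 2.6. Let $V_i$ consist of $w=w(g,i)$ and the nodes of its right subtree in $\mathcal T$. These sets are disjoint. Indeed, by (1) the right subtrees hold disjoint sets of centers and no guards, while the nodes $w$ cut different coordinates and each has a guard below it. It suffices to show that some node of each $V_i$ is removed or rewritten.

Suppose that no node of $V_i$ is, and let $\mathcal T'$ be the tree after $x$ is inserted. Then $\mathcal T'$ contains $w$ with the same cut and the same right subtree. By Lemma 2.5, leaf labels identify centers, so this subtree holds the same centers as before, including $g^i$.

Let $w'$ and $Q'$ be the node $w(g,i)$ and the box $Q(g,i)$ of $\mathcal T'$. Both $w$ and $w'$ cut private coordinate $i$ in $(0,U]$ and have $g^i$ in their right subtrees. If they were distinct, no center would reach the left child of the lower one. Since $\mathcal T'$ is proper, $w=w'$. By (1), $Q'$ meets $P_i$ in the same set as the box $Q(g,i)$ of $\mathcal T$. Thus $z$ reaches $w'$ and $x$ does not, contrary to Lemma 2.5. ∎

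The next two lemmas supply instances of this form. In both, the dimension is $O(k)$ and all nonzero distances lie between $1$ and $k^{O(1)}$.

**Lemma 2.8.** *For $p\in[1,\infty]$ and $k\ge\beta\alpha^2\log^5k$, there is an instance with $\nu=O(\alpha\log^2k)$ in which every proper tree respecting the far probe has $\Omega(k/(\alpha\log^2k))$ locked indices.*

**Lemma 2.9.** *For $p\in[1,2]$ and $k\ge\beta\alpha^p\log^5k$, there is an instance with $\nu=O(\alpha^p\log k)$ in which every proper tree respecting the far probe has $\Omega(k/\log^4k)$ locked indices.*

We derive the lower bounds before building the instances.

*Proof of Theorem 2.1.* Use Lemma 2.8 if $p\ge2$ and Lemma 2.9 otherwise. Apply Lemma 2.7 and divide by $2\nu$. The claims about optimal solutions follow from Lemma 2.5. ∎

*Proof of Corollary 2.2.* Use the instance of Lemma 2.8. By a union bound, the $\nu$ trees that follow the insertions of a period are all $\alpha$-competitive with probability at least $1/2$. Lemma 2.7 gives the first claim. If the $(1+\delta)$-th moment is at most $A$, Markov's inequality verifies the hypothesis for $\alpha=(\beta A\log^2k)^{1/\delta}$ and large $k$. ∎

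### 2.2 Recording a threshold

*Proof of Lemma 2.8.* Let $M=U=\lceil8\alpha\rceil$. Define
$$\theta_0=0,\qquad \rho_s=\max(M,\theta_s),\qquad \theta_{s+1}=\theta_s+\rho_s/M .$$
Thus $\theta_s=s$ for $s\le M$, and the sequence then grows geometrically. Let $S$ be the first index with $\theta_S\ge M^2k$. We have $S=O(\alpha\log k)$.

Let $\tau=O(\log k)$ be the least positive integer with $2^{\tau-1}\ge3\tau S+2$. Divide $d_0=3\tau$ base coordinates into triples. For each $j\in[d_0]$ and $0\le s<S$, choose a nonempty union of triples $A(j,s)$ that does not contain $j$. Choose one more nonempty union $A_*$. By the choice of $\tau$, we can make all these sets distinct. Set
$$z_{j,s}=\theta_se_j+\rho_s\mathbf 1_{A(j,s)},\qquad x_{j,s}=\theta_{s+1}e_j+\rho_s\mathbf 1_{A(j,s)},\qquad f=\theta_S\mathbf 1_{A_*}.$$
The guards are $f$ and all $z_{j,s}$. The base probes are all $(x_{j,s},z_{j,s})$. Every pattern equals
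$$P=\{z_{j,s},\,x_{j,s}: j\in[d_0],\ s<M\}\ \cup\ \{\theta_se_j: j\in[d_0],\ M\le s\le S\}.$$
The numbers $|G|$, $|P|$, and $\nu$ are $O(\alpha\log^2k)$. We take $h=\lfloor(k-|G|)/|P|\rfloor=\Omega(k/(\alpha\log^2k))$.

**The listed pairs are probes.** Call $A(j,s)$ the *code* of $z_{j,s}$ and $x_{j,s}$. The code of $f$ is $A_*$, and the code of $\theta_se_j$ is empty. Each $y\in G\cup P$ equals $\|y\|_\infty$ on its code and vanishes elsewhere, except on at most one coordinate.

Two distinct codes differ in at least three coordinates. So if $z,y\in G\cup P$ have different codes, then $\|z-y\|_\infty\ge\min(\|z\|_\infty,\|y\|_\infty)$. We also have $\|z-y\|_\infty\ge\|z\|_\infty-\|y\|_\infty$. Together these give
$$\|z-y\|_p\ge\|z\|_\infty/2 .$$
The pair $(x_{j,s},z_{j,s})$ has length $\rho_s/M$. A center whose base part has a different code is at distance at least $\rho_s/2-\rho_s/M>2\alpha\rho_s/M$ from $x_{j,s}$. Centers other than $z_{j,s}$ with the same code exist only if $s<M$. They have a private coordinate equal to $U=\rho_s$, so they are also far enough. Finally, the far pair has length at most $Mk$, and every center other than $f$ is at distance at least $\theta_S/2\ge4\alpha Mk$ from $f^*$.

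**Every index is locked.** Fix a proper tree respecting the far probe, and fix $i$. Let $Z$ be the box whose base coordinates range over $[0,M]$, whose private coordinate $i$ ranges over $[0,U]$, and whose other coordinates are zero. Let $w$ be the deepest node whose cell contains $Z$. Since $Z$ contains several centers, $w$ is internal, and its cut splits $Z$.

*Case 1: $w$ cuts a base coordinate $j$.* Its threshold lies in $(s,s+1]$ for an integer $0\le s<M$. Put $g=z_{j,s}$. The points $g$, $g^i$, and $x_{j,s}$ lie in $Z$. At $w$, the first two go left and the third goes right. So $Q(g,i)$ contains $z_{j,s}$ and not $x_{j,s}$. Both points belong to $P$, so $i$ is locked.

*Case 2: $w$ cuts private coordinate $i$.* Put $g=z_{1,0}$. Then $w=w(g,i)$, and $Q=Q(g,i)$ contains $[0,M]^{d_0}$. By (2), it does not contain $[0,\theta_S]^{d_0}$. So for some $M\le s<S$, it contains $[0,\theta_s]^{d_0}$ but not $[0,\theta_{s+1}]^{d_0}$. A box contains $[0,\theta]^{d_0}$ if and only if it contains all the points $\theta e_j$. Hence $\theta_{s+1}e_j\notin Q$ for some $j$.

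Let $Q'$ be a box with $P\cap Q'=P\cap Q$. It contains $[0,\theta_s]^{d_0}$, and therefore contains $z_{j,s}$ and the origin. It does not contain $\theta_{s+1}e_j$, so none of its points has $j$-th coordinate $\theta_{s+1}$. In particular $x_{j,s}\notin Q'$, and $i$ is locked. ∎

### 2.3 Recording a coordinate

A family $\mathcal D$ of sets *isolates* a set $H$ if $|D\cap H|=1$ for some $D\in\mathcal D$.

**Claim 2.10.** *Let $M\le k$ be a power of two and let $h\le k$. There are families $\mathcal D_1,\dots,\mathcal D_h$, each with $O(\log^2k)$ subsets of $[M]$, such that for every ordering of $[M]$, all but at most $M$ of the families isolate every nonempty prefix.*

*Proof.* For each $j=1,\dots,\log_2M+1$, put $\lceil24\ln k\rceil$ independent random sets into each family. Each set includes each element independently with probability $2^{-j}$. If $2^{j-1}\le|H|<2^j$, such a set meets $H$ in exactly one element with probability
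$$|H|\,2^{-j}(1-2^{-j})^{|H|-1}\ge\frac1{2e}.$$
So a family fails to isolate a given nonempty $H$ with probability at most $k^{-4}$. It fails on a given ordering with probability at most $k^{-3}$. The probability that at least $M$ families fail on this ordering is at most $h^Mk^{-3M}\le k^{-2M}$. There are at most $k^M$ orderings, so a union bound finishes the proof. ∎

*Proof of Lemma 2.9.* Let $M$ be the least power of two exceeding $(4\alpha)^p$. Set $U=M^{1/p}>4\alpha$ and $S=\lceil\log_2(8\alpha k)\rceil$. The base coordinates are the pairs $(s,b)\in[S]\times[M]$, and those with a given $s$ form *block* $s$.

For $D\subseteq[M]$, let $\langle D\rangle_s$ equal $2^s$ on the coordinates $(s,b)$ with $b\in D$, and zero elsewhere. With the convention $\langle[M]\rangle_0=0$, define
$$v_s(D)=\langle[M]\rangle_{s-1}+\langle D\rangle_s .$$
Identify $[M]$ with the binary strings of length $\log_2M$. A *half* is a subset obtained by fixing one bit. The guards are $0$ and $f=\langle[M]\rangle_S$. The base probes are all $(\langle\{b\}\rangle_s,0)$. With the families from Claim 2.10, the patterns are
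$$P_i=\{0\}\cup\{v_s(D\cap E): s\in[S],\ D\in\mathcal D_i,\ E\text{ a half}\}.$$
Each pattern has $O(\log^4k)$ points, so we can take $h=\Theta(k/\log^4k)$. We have $\nu=MS+1=O(\alpha^p\log k)$, and the assumption on $k$ gives $MS\le h/2$.

**The listed pairs are probes.** The pair $(\langle\{b\}\rangle_s,0)$ has length $2^s$. Only centers that are nonzero in coordinate $(s,b)$ matter for Definition 2.4, and there are two kinds.

- The center is nonzero on all of block $s$. Its distance from the probe point is at least $2^s(M-1)^{1/p}\ge2^{s-1}U$.
- The center has the form $v_s(\cdot)^i$. Its distance is at least $2^{s-1}U$, because of block $s-1$ when $s\ge2$ and because of the private coordinate when $s=1$.

In both cases the distance exceeds $2\alpha\cdot2^s$.

The far pair has length at most $Uk$. Every pattern point either vanishes on block $S$ or is nonzero on all of block $S-1$. So every center $v^i$ is at distance at least $2^{S-1}U\ge4\alpha Uk$ from $f^*$.

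**Half of the indices are locked.** We use the following fact repeatedly. A box containing the origin contains a vector if and only if it contains the projections of that vector on all the coordinate axes.

Fix a proper tree respecting the far probe. Put $Q_i=Q(0,i)$ and
$$H_{i,s}=\{b\in[M]:\langle\{b\}\rangle_s\notin Q_i\}.$$
All the nodes $w(0,i)$ lie on the path of the origin, so the boxes $Q_i$ are nested. For each $s$, the sets $H_{i,s}$ are therefore prefixes of one ordering of $[M]$. By Claim 2.10, for all but $MS\le h/2$ indices $i$, the family $\mathcal D_i$ isolates every nonempty $H_{i,s}$. Fix such an $i$.

By (2), $H_{i,S}$ is nonempty. Let $s$ be the least index for which $H_{i,s}$ is nonempty, and take $D\in\mathcal D_i$ with $D\cap H_{i,s}=\{b\}$. By the minimality of $s$, for every half $E$,
$$v_s(D\cap E)\in Q_i\iff b\notin E .$$
Let $Q'$ be a box with $P_i\cap Q'=P_i\cap Q_i$. It contains $0$ and satisfies the same equivalence. The halves that avoid $b$ cover $[M]\setminus\{b\}$, so $Q'$ contains $v_s(D\setminus\{b\})$. If it also contained $\langle\{b\}\rangle_s$, it would contain $v_s(D\cap E)$ for every half $E$, which contradicts the equivalence. Thus the probe $(\langle\{b\}\rangle_s,0)$ shows that $i$ is locked. ∎

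### 2.4 Adaptive adversaries

*Proof of Theorem 2.3.* Take disjoint sets of coordinates $B_1,\dots,B_{k-1}$, each of size greater than $k+(2\alpha)^pk$. Let $C=\{0,\mathbf 1_{B_1},\dots,\mathbf 1_{B_{k-1}}\}$ and $N>2\alpha k$. For every nonempty set $H$ of fewer than $k$ coordinates, $(\mathbf 1_H,0)$ is a probe, since $\|\mathbf 1_H-\mathbf 1_{B_j}\|_p>2\alpha k^{1/p}$.

When the data set is $X_0$, the adversary lets $H$ be the set of coordinates cut by the current tree and inserts $\mathbf 1_H$. By Lemma 2.5, the new tree is proper and respects the probe. Its node separating $0$ from $\mathbf 1_{B_j}$ must therefore cut a coordinate in $B_j\setminus H$. So all $k-1$ cuts of the new tree are new. The adversary deletes $\mathbf 1_H$ and repeats. ∎

## 3 Algorithm

We now give an algorithm that matches Theorem 2.1. From here on, $p$ is fixed and finite, and hidden constants depend on $p$.

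The input is a sequence of data sets $X_t$ and reference center sets $C_t$, fixed in advance and revealed one step at a time. We assume that $C_0=\emptyset$, $|C_t|\le k$, and $|C_t\triangle C_{t+1}|\le1$. The data may change arbitrarily between steps. Any two distinct centers that ever occur are at distance between $1$ and a known bound $\Delta$. The tree is empty when $C_t$ is. Since $k$ is only an upper bound, we may assume $k\ge3$. Put $L=\log_2(2k\Delta)$ and $\Phi_t=\mathrm{cost}_p(X_t,C_t)$.

**Theorem 3.1.** *There is a constant $\beta_p$ such that for every $\alpha\ge\beta_pL^2$, a randomized online algorithm maintains threshold trees $\mathcal T_t$ with $|C_t|$ leaves and has the following guarantees. With probability one, $\mathrm{cost}_p(X_t,\mathcal T_t)\le\alpha\Phi_t$ at every step with $C_t\neq\emptyset$. The expected amortized recourse is $O(1+L^8k/\alpha^q)$.*

To compete with the optimum, we use Theorem 1.1 of Fan (2026). It applies to any metric with nonzero distances in $[1,\Delta]$, any prescribed number of point updates, and any $\delta>0$. Its algorithm maintains at most $k$ centers among the data points and changes $O((1+\log\Delta)^3)$ of them per update. With probability at least $1-\delta$, these centers are an $O(1)$-approximation after every update.

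We run that algorithm with independent randomness. We pass each new data set and its center changes to Theorem 3.1, one center at a time and deletions first. Rescaling $\alpha$ by a constant gives the following result.

**Corollary 3.2.** *Let $\delta>0$, and let $\alpha$ be at least a sufficiently large constant times $L^2$. Consider a fixed sequence of point updates of known length, with nonzero distances in $[1,\Delta]$. There is a randomized online algorithm that is $\alpha$-competitive at all times with probability at least $1-\delta$ and has expected amortized recourse $\tilde O(1+k/\alpha^q)$, independently of $\delta$.*

**Parameters.** We use $J=\lfloor\log_2\Delta\rfloor+1$ scales, with radii $R_j=2^{-j}\Delta$, so $R_J<1$. Each scale has $K=\lceil\kappa_1L\rceil$ rounds, for a total of $JK=O(L^2)$ rounds. Set
$$\varepsilon=\frac{4L}{\alpha},\qquad\gamma=\frac1{\kappa_2L^4},\qquad\eta=\gamma(1+\ln k)\big(1+\ln(k/\gamma)\big).$$
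The constant $\kappa_1$ is fixed in the proof of Lemma 4.1. We then take $\kappa_2$ large enough that $\eta\le1/(32JK)$. Finally, we take $\beta_p$ large enough that $\varepsilon\le1/16$ and $3+2^{p+1}JK\le\alpha/2$.

**Parts and candidates.** The algorithm restarts every $k$ steps, and we call the intervals *epochs*. Within an epoch it maintains a hierarchy of *parts*, of depths $0,\dots,JK$. At time $t$, part $u$ holds a set of centers $C_t(u)$, and the root holds $C_t$. A part of depth $n$ has radius $R=R_{\lfloor n/K\rfloor}$.

When a part first becomes nonempty, it receives an anchor and a list of candidates. Both stay fixed for the rest of the epoch.

- If $K$ divides $n$, the *anchor* $m$ is the lexicographically first center then in the part. Otherwise it is the anchor of the parent.
- The *candidates* are the points $(i,\theta,\xi)$ of a fresh Poisson process with intensity $|\theta-m_i|^{p-1}R^{-p}\,d\theta\,d\xi$ on the set $i\in[d]$, $|\theta-m_i|\le R$, $\xi\in[0,1]$. We list them lexicographically. The cut of a candidate is $\omega=(i,\theta)$.

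**Crowded cuts.** For a set $A$ of centers, let $A_\omega$ contain those that $\omega=(i,\theta)$ separates from $m$. Define
$$\phi_A(\omega)=\frac1{|A_\omega|}\sum_{c\in A_\omega}\frac{|\theta-m_i|}{|c_i-\theta|},\qquad\psi_A(\omega)=\min\{1,\gamma\phi_A(\omega)\},$$
with $\phi_A(\omega)=0$ if $A_\omega$ is empty. We ignore the null event that a candidate threshold equals a center coordinate. A candidate of $u$ is *active* at time $t$ if $\xi>\psi_{C_t(u)}(\omega)$.

**Costly cuts.** Let $c(x)$ be the nearest center to $x$ in $C_t$, with ties broken by a fixed rule. Let $W_u(\omega)$ count the points $x\in X_t$ such that $c(x)\in C_t(u)$, $\|x-c(x)\|_p\le R$, and $\omega$ separates $x$ from $c(x)$. The cut is *costly* for $u$ at time $t$ if $W_u(\omega)>\Phi_t/(\varepsilon R)$.

Let $\lambda_i$ be the Lebesgue measure of the costly thresholds in coordinate $i$. If $\Phi_t=0$, no cut is costly. Otherwise Markov's inequality gives $\lambda_i\le(\varepsilon R/\Phi_t)\sum_x|x_i-c(x)_i|$. By the triangle inequality,
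$$\|\lambda\|_p\le\varepsilon R.\tag{3}$$
To *shift* a costly cut, move its threshold away from $m_i$ by at most $2\lambda_i$, to a threshold that is not costly. Such a threshold exists by the definition of $\lambda_i$, and we select one by a fixed rule. Shifting leaves other cuts unchanged. It can only shrink the set of centers that a cut separates from $m$.

> **Algorithm** Shifted_Partition (step $t$)
>
> 1. For $n=0,\dots,JK-1$ and each nonempty part $u$ of depth $n$:
>    - Find the active candidates of $u$ and shift their cuts.
>    - Each $c\in C_t(u)$ *chooses* the first active candidate whose shifted cut separates $c$ from the anchor. If there is none, it chooses $\bot$.
>    - Send $c$ to the child of $u$ indexed by its choice.
> 2. Encode the choice of the $r$-th candidate of a part as $0^{r-1}1$. Encode $\bot$ by one $0$ for each candidate of the part. Concatenate these codes to give each center a binary string.
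> 3. If the strings are distinct, form their compressed binary trie. Label each branching node by the shifted cut of the corresponding candidate, and each leaf by its center. If this tree costs at most $\alpha\Phi_t$, output it.
> 4. Otherwise the step *fails*. Run steps 1–3 on $(X_t,C_t)$ with fresh, separate hierarchies until one succeeds, and output its tree. The hierarchy of the epoch is kept for the next step.

At a branching node, the centers with next bit $1$ are exactly those that the shifted cut separates from the anchor. We place them on the side of the cut away from the anchor, and this side does not depend on the shift. The tree therefore routes each center to its own leaf. Each candidate corresponds to one string prefix, so it labels at most one node.

## 4 Analysis of cost and recourse

This section proves Theorem 3.1. Fix an epoch, and let $\mathcal H_n$ denote the candidates of all parts of depth less than $n$. The input is fixed in advance, so $\mathcal H_n$ determines the anchors and the sets $C_t(u)$ at depth $n$ for all times in the epoch. Given $\mathcal H_n$, the candidates at depth $n$ form independent Poisson processes.

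Let $\mathcal E_n$ be the event that, throughout the epoch, every center in a part of depth at most $n$ is within that part's radius of its anchor. This event is determined by $\mathcal H_n$, and $\mathcal E_0$ always holds. Write $\mathcal E=\mathcal E_{JK}$. On $\mathcal E$, a part of depth $JK$ can hold no center other than its anchor, so the strings in step 2 are distinct.

**Lemma 4.1.** *We have $\Pr[\mathcal E]\ge1-1/k$.*

**Lemma 4.2.** *Fix a step $t$. The probability that $\mathcal E$ holds and the step fails is at most $1/k$. If $Z_t$ is the number of costly candidates at time $t$, then $\mathbf E[Z_t\mathbf 1_{\mathcal E}]=O(\varepsilon L^2)$.*

Fix consecutive steps $t$ and $t+1$ of the epoch. Let $D_n$ be the number of centers in $C_t\cup C_{t+1}$ that do not belong to the same depth-$n$ part at both times. Thus $D_0\le1$.

**Lemma 4.3.** *For $n<JK$, on the event $\mathcal E_n$,*
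$$\mathbf E[D_{n+1}\mid\mathcal H_n]\le(1+4\eta)D_n+4k\varepsilon^q/\gamma .$$

These lemmas imply the theorem as follows. Lemma 4.3 is proved below, and the other two in Appendix A.

*Proof of Theorem 3.1.* The proofs of Lemmas 4.1 and 4.2 also apply to an epoch of one step. So each attempt in step 4 succeeds with probability at least $1-2/k>0$, and the cost guarantee holds with probability one.

Suppose that $\mathcal E$ holds and neither step $t$ nor step $t+1$ fails. All but $D_{JK}$ centers keep their strings. Inserting or deleting one string in a compressed trie affects at most three nodes. A retained node changes its cut only if its candidate is costly at one of the two times. The recourse is therefore at most $6D_{JK}+Z_t+Z_{t+1}$.

The events $\mathcal E_n$ are decreasing, so Lemma 4.3 gives
$$\mathbf E[D_{JK}\mathbf 1_{\mathcal E}]\le(1+4\eta)^{JK}\big(1+4JK\,k\varepsilon^q/\gamma\big)=O(1+L^8k/\alpha^q).$$
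By Lemma 4.2, the costly candidates contribute $O(L^3/\alpha)=O(1+L^6/\alpha^q)$.

The remaining outcomes have probability at most $3/k$ and recourse at most $4k$, so they contribute $O(1)$. Each restart costs at most $4k$, which we charge to the $k$ steps of the preceding epoch. ∎

### 4.1 Displacement lemma

We need two properties of the crowding rule. Few cuts are switched off, and one new center changes little. Their proof is also in Appendix A.

**Lemma 4.4.** *Fix an anchor $m$, a coordinate $i$, a set $A$ of at most $k$ centers, and a point $c$. Let $I$ be the interval between $m_i$ and $c_i$, and write $\omega=(i,\theta)$.*

1. *We have $\int_I\psi_A(\omega)\,d\theta\le\eta|I|$.*
2. *If $c\notin A$, then $\psi_A$ and $\psi_{A\cup\{c\}}$ agree for $\theta\notin I$, and*
$$\int_I|A_\omega|\cdot|\psi_A(\omega)-\psi_{A\cup\{c\}}(\omega)|\,d\theta\le2\eta|I| .$$

*Proof of Lemma 4.3.* Consider a part $u$ of depth $n$, with anchor $m$ and radius $R$. Put $A=C_t(u)$ and $A'=C_{t+1}(u)$. A center of $A\cap A'$ can change its choice only if some candidate separates it from $m$ before shifting, and that candidate is either active at exactly one of the two times or is shifted past the center at a time when it is active. We count such pairs of a center and a candidate.

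**Changes of activity.** The expected number of these pairs is
$$\sum_{i=1}^d\int|(A\cap A')_\omega|\cdot|\psi_A(\omega)-\psi_{A'}(\omega)|\,\frac{|\theta-m_i|^{p-1}}{R^p}\,d\theta .$$
Pass from $A\cap A'$ to $A$, and from $A\cap A'$ to $A'$, by adding one center at a time. Every intermediate set contains $A\cap A'$. By the triangle inequality and Lemma 4.4(2), an added center $c$ contributes at most $2\eta\sum_i|c_i-m_i|^p/R^p\le2\eta$. The sum of $|A\triangle A'|$ over all parts of depth $n$ is at most $2D_n$. So these pairs contribute at most $4\eta D_n$.

**Shifts.** Consider time $t$ and an active, costly candidate with cut $\omega=(i,\theta)$. Its shift passes only centers of $A_\omega$ with $|c_i-\theta|\le2\lambda_i$. Activity implies $\phi_A(\omega)<1/\gamma$, so the number of such centers is at most
$$\sum_{c\in A_\omega}\frac{2\lambda_i}{|c_i-\theta|}\le\frac2\gamma\,|A_\omega|\,\frac{\lambda_i}{|\theta-m_i|}.$$
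It is also at most $|A_\omega|$. Since $1\le q\le2$, we have $\min(1,s)\le s^{q-1}$ for $s>0$. The number is therefore at most $(2/\gamma)|A_\omega|(\lambda_i/|\theta-m_i|)^{q-1}$.

We integrate this bound against the intensity over the costly thresholds. For $c\in A_\omega$ we have $|\theta-m_i|\le|c_i-m_i|$. Since $q\le p$, the expected number of pairs is at most
$$\frac2{\gamma R^p}\sum_{c\in A}\sum_{i=1}^d\lambda_i^q|c_i-m_i|^{p-q}\le\frac2{\gamma R^p}\sum_{c\in A}\|\lambda\|_p^q\,\|c-m\|_p^{p-q}\le\frac{2\varepsilon^q}{\gamma}|A| .$$
Here we used Hölder's inequality and (3). Summing over the parts and the two times gives $4k\varepsilon^q/\gamma$. ∎

The last argument needs both $q\le2$ and $q\le p$. The instances of Sections 2.2 and 2.3 show that the two restrictions are necessary.

## A Proofs in Section 4

### A.1 Proof of Lemma 4.4

By translation and reflection, assume $m_i=0$ and $c_i=a>0$. For $0<\delta\le1$,
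$$\int_0^a\min\{1,\delta a/s\}\,ds=\delta a\big(1+\ln(1/\delta)\big).\tag{4}$$

For part 1, let $y_1\ge y_2\ge\cdots$ be the positive $i$-th coordinates of the centers of $A$. If $y_r>\theta>0$, then $|A_\omega|\ge r$. So for almost every $\theta\in I$,
$$\psi_A(\omega)\le\sum_{r:\,y_r>\theta}\min\Big\{1,\frac{\gamma a}{r(y_r-\theta)}\Big\}.$$
The $r$-th term is nonincreasing in $s=y_r-\theta>0$, and $s$ ranges over an interval of length at most $a$. By (4), its integral is at most $(\gamma a/r)(1+\ln(k/\gamma))$. The sum over $r\le k$ is at most $\eta a$.

For part 2, a cut with $\theta\notin I$ does not separate $c$ from $m$, which proves the first assertion. Now let $0<\theta<a$ and $b=|A_\omega|\ge1$. Write $\phi,\psi$ for the values at $A$, and $\phi',\psi'$ for those at $A\cup\{c\}$. We have
$$\phi'=\frac{b\phi+\theta/(a-\theta)}{b+1}.$$
It follows that $\psi-\psi'\le\psi/(b+1)$ and $\psi'-\psi\le\min\{1,\gamma a/(b(a-\theta))\}$. Hence
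$$b\,|\psi-\psi'|\le\psi+\min\Big\{k,\frac{\gamma a}{a-\theta}\Big\},$$
which also holds when $b=0$. The first term integrates to at most $\eta a$ by part 1. By (4) with $\delta=\gamma/k$, the second integrates to $\gamma a(1+\ln(k/\gamma))\le\eta a$. ∎

### A.2 Proof of Lemma 4.1

Fix a scale $j<J$ and write $R=R_j$. Fix times $t,t'$ of the epoch and centers $c\in C_t$, $c'\in C_{t'}$ with $\|c-c'\|_p>R/2$. Consider a depth $n$ with $jK\le n<(j+1)K$. Anchors are inherited within a scale, so $\mathcal E_n=\mathcal E_{jK}$.

Condition on a history $\mathcal H_n$ in this event for which $c\in C_t(u)$ and $c'\in C_{t'}(u)$ for the same depth-$n$ part $u$. Let $m$ be its anchor. We show that the two centers make different choices with constant probability.

A cut between $c$ and $c'$ separates exactly one of them from $m$. Its *relevant time* is $t$ if that center is $c$, and $t'$ otherwise. Call the cut *usable* if, at its relevant time, it is not costly and has $\psi\le1/2$. Let $\mu_i$ be the measure of the usable thresholds in coordinate $i$. Let $\lambda$ and $\lambda'$ be the vectors in (3) at times $t$ and $t'$. Lemma 4.4(1) and Markov's inequality give
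$$|c_i-c'_i|\le\mu_i+\lambda_i+\lambda'_i+2\eta\big(|c_i-m_i|+|c'_i-m_i|\big).$$
Therefore $\|\mu\|_p\ge R/2-2\varepsilon R-4\eta R\ge R/4$.

The integral of $|\theta-m_i|^{p-1}$ over any set of measure $\mu_i$ is at least $(2/p)(\mu_i/2)^p$. So the candidates that are usable and active at their relevant time have total intensity at least
$$\frac12\cdot\frac2p\cdot\frac{\|\mu\|_p^p}{(2R)^p}\ge\frac{8^{-p}}p .$$
The candidates that separate $c$ or $c'$ from $m$ have total intensity at most $2/p\le2$. With probability at least $\sigma=e^{-2}8^{-p}/p$, there is exactly one of them, and it is usable and active at its relevant time. In that case one center chooses it and the other chooses $\bot$.

Thus the probability that $\mathcal E_{jK}$ holds and the two centers reach the same part of depth $(j+1)K$ is at most $e^{-\sigma K}$. There are at most $k^4$ choices of $(c,t,c',t')$. The anchor of a part of depth $(j+1)K$ belongs to that part at some time. So if $\mathcal E_{jK}$ holds and no such pair stays together, then $\mathcal E_{(j+1)K}$ holds. The total failure probability is at most $Jk^4e^{-\sigma K}$, which is at most $1/k$ for a sufficiently large $\kappa_1$. ∎

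### A.3 Proof of Lemma 4.2

If $\Phi_t=0$, every data point is a center and no cut is costly, so both claims hold. Assume $\Phi_t>0$. For $n<JK$, with $R=R_{\lfloor n/K\rfloor}$, define
$$Y_n=\mathbf 1_{\mathcal E_n}\sum_{u\text{ of depth }n}\ \sum_{\omega\text{ candidate of }u}\min\Big\{1,\frac{\varepsilon R\,W_u(\omega)}{\Phi_t}\Big\},\qquad Y=\sum_{n<JK}Y_n .$$
Here $W_u$ is evaluated before shifting.

Condition on a history in $\mathcal E_n$. Consider a point $x$ whose center $c=c(x)$ lies in the depth-$n$ part $u$ and satisfies $\|x-c\|_p\le R$. By Hölder's inequality, the expected number of candidates of $u$ that separate $x$ from $c$ is at most
$$\frac1{R^p}\sum_{i=1}^d|x_i-c_i|\big(|c_i-m_i|+|x_i-c_i|\big)^{p-1}\le\frac{2^{p-1}\|x-c\|_p}{R}.$$
Summing over $x$ gives $\mathbf E[Y_n\mid\mathcal H_n]\le2^{p-1}\varepsilon$. On $\mathcal E$, each costly candidate contributes $1$ to $Y$. This proves the bound on $Z_t$.

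For a Poisson process with finite intensity measure $\Lambda$ and a function $g$ with values in $[0,1]$, Campbell's theorem (Kingman, 1993) gives
$$\mathbf E\exp\Big(\sum g\Big)=\exp\int(e^g-1)\,d\Lambda\le\exp\Big(2\int g\,d\Lambda\Big).$$
Hence $\mathbf E[e^{Y_n}\mid\mathcal H_n]\le\exp(2^p\varepsilon)$, and $\mathbf E[e^Y]\le\exp(2^p\varepsilon JK)$. With probability at least $1-1/k$, we therefore have
$$Y\le2^p\varepsilon JK+\ln k.\tag{5}$$

It remains to show that the step succeeds when $\mathcal E$ and (5) hold. Suppose the tree separates $x$ from $c(x)$ at a node whose candidate belongs to a part $u$ of radius $R$. All centers below this node lie in $C_t(u)$, so $x$ costs at most $\|x-c(x)\|_p+2R$. If $\|x-c(x)\|_p>R$, this is at most $3\|x-c(x)\|_p$. Otherwise $x$ is counted by $W_u$ at the shifted cut.

For a candidate with original cut $\omega$, the value of $W_u$ at the shifted cut is at most $\min\{W_u(\omega),\Phi_t/(\varepsilon R)\}$. Summing over the nodes, the tree costs at most
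$$3\Phi_t+\frac{2\Phi_t}{\varepsilon}\,Y\le\Big(3+2^{p+1}JK+\frac{2\ln k}{\varepsilon}\Big)\Phi_t\le\alpha\Phi_t .\qquad∎$$
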